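# Ekeland Variational Principle for Generalized Vector Equilibrium Problems under a Relaxed Triangle Inclusion: Stable Sets and Sharp Constants

Claude

*Autonomous unpublished manuscript*

The Ekeland variational principle of Qu and Cheng provides a stable set: no point of the set improves on another at a rate above $\varepsilon$, and every other point is improved at rate $\varepsilon$ by a point of the set. We determine the price of relaxing their triangle inclusion. Suppose that the scalarized bifunction is only balanced, with ratio $s\ge1$, about a triangular one, and that the $W$-distance satisfies $w(y,x)\le\gamma w(x,y)$. Under semicontinuity and boundedness conditions, a stable set still exists if the first rate is multiplied by $1+s+s\gamma$. For continuous data on compact metric spaces, the factor $s\gamma$ suffices. Examples show that both factors are optimal for all $s,\gamma\ge1$. For bifunctions generated by a continuous vector function and a compact convex set of weights, the optimal factor on compact metric spaces is the Minkowski asymmetry of that set.

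## 1. Introduction

Ekeland's variational principle [1] was carried over to bifunctions satisfying a triangle inequality by Oettli and Théra [2]. Vector versions are due to Bianchi, Kassay, and Pini [3] and Ansari [4], and set-valued versions to Zeng and Li [5] and Qu and Cheng [6]. Later work replaced the triangle inequality by cyclic antimonotonicity, in the scalar case [7] and in the vector case [8]. We ask how far the triangle hypothesis of [6] can be relaxed.

Throughout, $Y$ is a real Hausdorff topological vector space, $D\ne Y$ is a closed convex cone, $e\in\operatorname{int}D$, and $w$ is a $W$-distance on a complete quasimetric space $(X,d)$. For $f:X\times X\to2^Y$, the hypotheses of [6, Theorem 10] are as follows, for all $x,y,z\in X$:

- (a1) $f(x,y)$ is nonempty and compact;
- (a2) $f(x,y)+f(y,z)\subset f(x,z)+D$;
- (a3) $f(x,x)\cap(-\operatorname{int}D)=\emptyset$;
- (a4) $f(x,\cdot)$ is upper semicontinuous;
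- (a5) $f(x,X)$ misses a translate of $-D$.

That theorem improves any starting point to a point $\bar x$ with
$$f(\bar x,y)\cap(-\varepsilon w(\bar x,y)e-\operatorname{int}D)=\emptyset,\qquad\forall y\in X.\tag{1}$$

Condition (a2) excludes two simple sources of set values. One is an uncertain increment $\varphi(y)-\varphi(x)+[-r(x,y),r(x,y)]$. The other is a family of scenarios $\{\varphi_i(y)-\varphi_i(x):1\le i\le k\}$. In both cases two points may improve on each other, so that no point satisfies (1). However, under (a2) the principle can be restated as the existence of a stable set in the sense of von Neumann and Morgenstern (Remark 5). This form survives, at the cost of a constant factor.

Our main result, Theorem 13, determines this factor exactly under a one-parameter relaxation of (a2). The factor depends on compactness. For uncertain increments it is exactly $3$ on complete metric spaces and $1$ on compact ones. For $k\ge2$ continuous scenarios it is exactly $k-1$ on compact metric spaces and at most $2k-1$ on complete ones.

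The closest earlier results concern kernels of digraphs. Sands, Sauer, and Woodrow [9] treat the union of two transitive relations without infinite outward paths, a condition that Ekeland relations need not satisfy. Our Theorem 9 adapts Fleiner's fixed-point proof [10] of their result. The finite step in Theorem 8 is the greedy argument behind Duchet's theorem [11], and Theorem 7 uses Neumann-Lara's idea of a maximal semikernel [12]. The noncompact examples are metric realizations of a subdivision of the digraph of Yablo's paradox [13, 14]. We know of no earlier determination of the constants obtained here.

Section 2 contains preliminaries. Section 3 proves the variational principles and Section 4 the matching lower bounds. Section 5 gives applications to vector functions.

## 2. Preliminaries

As in [6], $x_n\to x$ means $d(x_n,x)\to0$. Completeness means that every sequence with $\sup_{m>n}d(x_n,x_m)\to0$ converges. A *$W$-distance* [15] is a function $w:X\times X\to\mathbb R_+$ that satisfies the triangle inequality, is lower semicontinuous in its second variable, and has the following property:

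- (w3) for each $\eta>0$ there is $\delta>0$ such that $w(x,y)\le\delta$ and $w(x,z)\le\delta$ imply $d(y,z)\le\eta$.

Under (a1), the scalarization of [6] is
$$\zeta(x,y)=\min\{\lambda\in\mathbb R:f(x,y)\cap(\lambda e-D)\ne\emptyset\}.$$
If $Y=\mathbb R$, we take $D=\mathbb R_+$ and $e=1$, so that $\zeta=\min f$.

**Definition 1.** A function $g:X\times X\to\mathbb R$ is *regular* if $g(x,z)\le g(x,y)+g(y,z)$ for all $x,y,z$, and each $g(x,\cdot)$ is lower semicontinuous and bounded below.

**Lemma 2** (see [6, Lemmas 6–8 and the proof of Lemma 9]). *Assume (a1).*

(i) *$\zeta(x,y)\le\lambda$ if and only if $f(x,y)$ meets $\lambda e-D$, and $\zeta(x,y)<\lambda$ if and only if it meets $\lambda e-\operatorname{int}D$.*

(ii) *If $f(\cdot,y)$ is lower semicontinuous, then $\zeta(\cdot,y)$ is upper semicontinuous.*

(iii) *If (a1)–(a5) hold, then $\zeta$ is regular.*

The next lemma is the known scalar principle (compare [2, 4, 15]). We include its proof for the present setting.

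**Lemma 3.** *Let $g$ be regular, $\varepsilon>0$, and $G=g+\varepsilon w$. If $A\subset X$ is closed and $x\in A$, then there is $y\in A$ such that*

(i) *$y=x$ or $G(x,y)\le0$;*

(ii) *$G(y,z)\ge0$ for all $z\in A$.*

*Proof.* The sets $S(u)=\{z\in A:G(u,z)\le0\}$ are closed, and $z\in S(u)$ implies $S(z)\subset S(u)$. Put $x_0=x$. If $S(x_n)=\emptyset$, take $y=x_n$. Otherwise choose $x_{n+1}\in S(x_n)$ with
$$g(x,x_{n+1})\le\inf\{g(x,z):z\in S(x_n)\}+2^{-n}.$$
For $z\in S(x_{n+1})$,
$$\varepsilon w(x_{n+1},z)\le-g(x_{n+1},z)\le g(x,x_{n+1})-g(x,z)\le2^{-n}.$$
If the process never stops, the diameters of the sets $S(x_n)$ tend to $0$ by (w3). By completeness, their intersection is a single point $y$. Then (i) holds and $S(y)\subset\{y\}$. Finally, $G(y,y)\ge0$ by the triangle inequality. □

**Definition 4.** Let $\varepsilon>0$ and $C\ge1$. A set $K\subset X$ is *$(\varepsilon,C)$-stable* for $f$ if

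- (S1) $f(x,y)\cap(-C\varepsilon w(x,y)e-\operatorname{int}D)=\emptyset$ for all $x,y\in K$;
- (S2) for each $x\notin K$ there is $y\in K$ with $f(x,y)\cap(-\varepsilon w(x,y)e-D)\neq\emptyset$.

By Lemma 2, these two relations read $\zeta(x,y)\ge-C\varepsilon w(x,y)$ and $\zeta(x,y)\le-\varepsilon w(x,y)$. We call $C$ the *factor*.

**Remark 5.** Under (a1)–(a5), the points satisfying (1) form an $(\varepsilon,1)$-stable set, by [6, Theorem 10] or Lemma 3. Conversely, under these hypotheses every point $\bar x$ of an $(\varepsilon,1)$-stable set $K$ satisfies (1). Indeed, if $(\zeta+\varepsilon w)(\bar x,z)<0$, then (S2) and the triangle inequality give $y\in K$ with $(\zeta+\varepsilon w)(\bar x,y)<0$, contrary to (S1).

## 3. Ekeland Variational Principle for Stable Sets

Fix $s,\gamma\ge1$, write $t_+=\max\{t,0\}$, and consider these conditions:

- (c1) $\zeta(\cdot,y)$ and $w(\cdot,y)$ are upper semicontinuous for each $y$;
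- (c2) $w(y,x)\le\gamma w(x,y)$ for all $x,y$;
- (c3) there is a regular $g$ such that
$$0\le g(x,y)-\zeta(x,y)\le s\,\big(-\zeta(y,x)-g(x,y)\big)_+,\qquad\forall x,y\in X.$$

By Lemma 2(ii), the condition on $\zeta$ in (c1) follows from the lower semicontinuity assumed in [6, Corollary 21]. Conditions (a1)–(a5) imply (c3) with $g=\zeta$.

To interpret (c3), let $Y=\mathbb R$ and $f(y,x)=-f(x,y)$. Then (c3) holds if $g$ lies between $\min f$ and $\max f$ and
$$g-\min f\le s(\max f-g).\tag{2}$$
Thus (a2) asks the least value of $f$ to satisfy the triangle inequality, while (c3) asks this only of some point that is not too close to the greatest value.

Replacing $w$ by $\varepsilon w$, we take $\varepsilon=1$ in the proofs of this section.

**Lemma 6.** *Assume (c2) and (c3), and let $\rho\ge0$. If $g(z,y)\ge-\rho w(z,y)$ and $\zeta(y,z)\ge-w(y,z)$, then*
$$\zeta(z,y)\ge-(\rho+s\rho+s\gamma)\,w(z,y).$$

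*Proof.* By (c2), $-\zeta(y,z)-g(z,y)\le(\gamma+\rho)w(z,y)$. Substitute this in (c3). □

**Theorem 7.** *If (a1), (a3), and (c1)–(c3) hold, then $f$ has an $(\varepsilon,1+s+s\gamma)$-stable set for every $\varepsilon>0$.*

*Proof.* Put $C=1+s+s\gamma$. For $K\subset X$, the set
$$R(K)=\{x\in X:\zeta(x,z)\ge-w(x,z)\text{ for all }z\in K\}$$
is closed by (c1), and it shrinks as $K$ grows. Call $K$ *good* if
$$\zeta(z,u)\ge-Cw(z,u),\qquad\forall z\in K,\ \forall u\in K\cup R(K).\tag{3}$$
The empty set is good, and so is the union of a chain of good sets. By Zorn's lemma there is a maximal good set $K$. It satisfies (S1).

Suppose that (S2) fails at $x\notin K$. Then $x\in R(K)$. Apply Lemma 3 to $g$, $R(K)$, and $x$ to obtain $y\in R(K)$. Either $y=x$, or $\zeta(x,y)\le g(x,y)\le-w(x,y)$. In both cases $y\notin K$.

We check (3) for $K'=K\cup\{y\}$. For $z\in K$ it holds because $K'\cup R(K')\subset K\cup R(K)$. For $z=y$ there are three cases.

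(a) If $u=y$, use (a3).

(b) If $u\in K$, then $\zeta(y,u)\ge-w(y,u)$ because $y\in R(K)$.

(c) If $u\in R(K')$, then $\zeta(u,y)\ge-w(u,y)$. Also $g(y,u)\ge-w(y,u)$ by Lemma 3(ii). Lemma 6 with $\rho=1$ gives (3).

Hence $K'$ is good, contrary to maximality. □

**Theorem 8.** *Let $X$ be a compact metric space, and let (a1), (a3), (c2), and (c3) hold. If $\zeta$ and $w$ are continuous on $X\times X$, then $f$ has an $(\varepsilon,s\gamma)$-stable set for every $\varepsilon>0$.*

*Proof.* First let $X$ be finite. Fix $x_0$ and list the points in nondecreasing order of $g(x_0,\cdot)$. If $z$ precedes $y$, then $g(z,y)\ge g(x_0,y)-g(x_0,z)\ge0$.

Go through the list, keeping $y$ exactly when $\zeta(y,z)>-w(y,z)$ for every point $z$ already kept. The kept points satisfy (S2). They satisfy (S1) with $C=s\gamma$ by the selection rule, (a3), and Lemma 6 with $\rho=0$.

In general, apply this to finite $1/n$-nets $X_n$ to get sets $K_n$. Along a subsequence, $K_n$ converges in the Hausdorff metric to a compact set $K$. Continuity gives (S1). Given $x\notin K$, choose $x_n\in X_n$ with $x_n\to x$. For large $n$ we have $x_n\notin K_n$, so $\zeta(x_n,y_n)\le-w(x_n,y_n)$ for some $y_n\in K_n$. A cluster point of $(y_n)$ verifies (S2). □

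Another way to relax (a2) is to impose it on each branch of $f$ separately. Two branches cost nothing, even without (c2).

**Theorem 9.** *Assume (a1), and let $\zeta=\min\{g_1,g_2\}$ with $g_1,g_2$ regular. If $g_1$, $g_2$, and $w$ are upper semicontinuous in the first variable, then $f$ has an $(\varepsilon,1)$-stable set for every $\varepsilon>0$.*

By Lemma 2, such $g_i$ exist if $f=f_1\cup f_2$, where each $f_i$ satisfies (a1)–(a5) and is lower semicontinuous in its first variable.

*Proof.* Put $G_i=g_i+w$ and
$$T_i(A)=\{x\in X:G_i(x,z)\ge0\text{ for all }z\in A\}.$$
Each $T_i$ reverses inclusion and has closed values. By the Knaster–Tarski theorem, $T_2\circ T_1$ has a fixed point $A_1$. Put $A_2=T_1(A_1)$, so that $A_1=T_2(A_2)$. Then $K=A_1\cap A_2$ satisfies (S1).

For $x\in A_i$, Lemma 3 gives $y\in A_i\cap T_i(A_i)=K$ with $y=x$ or $G_i(x,y)\le0$. This proves (S2) on $A_1$. If $x\notin A_1$, then $G_2(x,z)<0$ for some $z\in A_2$. Applying the same observation to $z$ and using the triangle inequality, we get $y\in K$ with $G_2(x,y)<0$. □

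**Example 10.** Theorem 9 fails for every factor $C$ if a third branch is allowed, or if semicontinuity in the first variable is dropped. Let $w=d$, $\varepsilon=1$, and $L>2C$.

(a) Give $X=\mathbb Z/3\mathbb Z$ the discrete metric, and take $D=\mathbb R^2_+$ and $e=(1,1)$. For $i\in X$, put
$$\varphi_i(i)=(L,L),\qquad\varphi_i(i+1)=(0,0),\qquad\varphi_i(i+2)=(2L,-L).$$
Each $f_i(x,y)=\{\varphi_i(y)-\varphi_i(x)\}$ satisfies (a1)–(a5). For their union, $\zeta(i,i+1)=-L$ and $\zeta(i+1,i)=L$. By (S1), a stable set would be a singleton $\{i\}$, and (S2) would fail at $i+1$.

(b) Let $X=\{0,2\}\cup\{1/n:n\ge1\}\subset\mathbb R$. Let $\chi$ vanish on the diagonal and at $(0,2)$, and equal $1$ elsewhere. The functions
$$g_1(x,y)=L(y-x)+2L\,\mathbf 1_{\{x=2\ne y\}},\qquad g_2(x,y)=L\big(\mathbf 1_{\{x=2\}}-\mathbf 1_{\{y=2\}}+\chi(x,y)\big)$$
are regular, and each $f_i=[g_i,4L]$ satisfies (a1)–(a5). For $f_1\cup f_2$, we have $\zeta(x,y)<0$ only if $y<x\le1$ or $(x,y)=(0,2)$. All these pairs violate (S1). So a stable set contains $2$, omits $0$, and contains at most one point $1/n$. Then (S2) fails at $1/m$ for large $m$.

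## 4. Lower Bounds for the Factor

We first construct a complete space. Fix a positive multiple $M$ of $6$ and put $q=M/(M+3)$.

Define a digraph $\Gamma$ with a height function $t$ as follows. Take vertices $a_n$, $n\ge0$, with $t(a_n)=q^n$. For every $n<m$, join $a_n$ to $a_m$ by a directed path $P_{nm}$ whose inner vertices lie on no other path. This path consists of $m-n$ *blocks*. For $n\le j<m$, one block descends from height $q^j$ to height $q^{j+1}$ in equal steps. The first block has $M+3$ arcs, and each later block has $M$ arcs. In particular, $P_{nm}$ has an odd number of arcs.

The *length* of an arc is the difference of the heights of its ends. Put $\lambda(x)=(1-q)t(x)/M$. If an arc of length $l$ joins $x$ and $y$, in either direction, then
$$q\le l/\lambda(x)\le q^{-1},\qquad q\le t(y)/t(x)\le q^{-1}.\tag{4}$$

Let $d$ be the path metric of the underlying undirected graph. Let $w$ be the path distance in which an arc costs its length when traversed forward, and $\gamma$ times its length when traversed backward. Let $X_M$ be the completion of the vertex set under $d$.

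**Lemma 11.** *The space $X_M$ consists of the vertices, which are isolated, and one further point $o$. The function $t$ extends to a $1$-Lipschitz function with $t(o)=0$. The function $w$ extends to a continuous $W$-distance with $d\le w\le\gamma d$. On an arc $x\to y$ of length $l$,*
$$d(x,y)=w(x,y)=l,\qquad w(y,x)=\gamma l.$$

*Proof.* Every walk must cover the difference in height between its ends. This gives the formulas on arcs and shows that $t$ is $1$-Lipschitz. By (4), a vertex $x$ is at distance at least $q\lambda(x)$ from all others.

Each vertex $x$ has a directed path to $a_m$ for all large $m$, so $d(x,a_m)=t(x)-q^m$ for these $m$. Also $d(a_n,a_m)=q^n-q^m$ for $n<m$. Hence $(a_m)$ has a limit $o$, and $d(x,o)=t(x)$.

Along any Cauchy sequence of vertices the heights converge. If their limit is positive, the sequence is eventually constant. Otherwise it tends to $o$.

Finally, $d\le w\le\gamma d$ and the triangle inequality make $w$ Lipschitz and give (w3). □

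A *kernel* of a digraph is a set of vertices that contains no arc and receives an arc from every other vertex.

**Lemma 12.** *$\Gamma$ has no kernel.*

*Proof.* Let $K$ be a kernel. An inner vertex of $P_{nm}$ has a unique successor, and exactly one of the two lies in $K$. By parity, the second vertex of $P_{nm}$ lies in $K$ if and only if $a_m$ does. Therefore
$$a_n\in K\iff a_m\notin K\text{ for all }m>n.\tag{5}$$
If $a_n\in K$, then (5) gives both $a_{n+1}\notin K$ and $a_{n+1}\in K$. If no $a_n$ lies in $K$, then (5) gives $a_0\in K$. Both cases are impossible. □

**Theorem 13.** *Let $s,\gamma\ge1$.*

(i) *If $1\le C<1+s+s\gamma$, there are a countable complete metric space, a continuous $W$-distance, and a bounded continuous interval-valued bifunction that satisfy (a1), (a3)–(a5), and (c1)–(c3) but admit no $(1,C)$-stable set.*

(ii) *If $1\le C<s\gamma$, the space can be chosen finite.*

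*Thus the factors in Theorems 7 and 8 are optimal, for every $Y$, $D$, and $e$.*

*Proof.* (i) Choose $\theta\in(0,1)$ with $\theta(1+s+s\gamma)>C$. On $X_6$, the function $g(x,y)=\theta(t(y)-t(x))$ is regular. For each arc $x\to y$ of length $l$, put
$$f(x,y)=\big[-\theta(1+s+s\gamma)l,\ \theta\gamma l\big],\qquad f(y,x)=-f(x,y).$$
For all other pairs put $f=\{g\}$. The proof has three steps.

(a) *Continuity.* The endpoints of $f(x,y)$ are bounded by a constant multiple of $d(x,y)$. So $f$ is bounded and is continuous at $(o,o)$. For a vertex $x$, (4) shows that $f=\{g\}$ near $(x,o)$ and near $(o,x)$. All other points of $X_6\times X_6$ are isolated. This gives (a1), (a3)–(a5), and (c1). Lemma 11 gives (c2).

(b) *Condition (c3).* On an arc,
$$g-\min f=s\theta(1+\gamma)l,\qquad\max f-g=\theta(1+\gamma)l.$$
On a reversed arc these two numbers are interchanged. Since $s\ge1$, (2) holds in both cases. It is trivial for all other pairs.

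(c) *There is no stable set.* On an arc, $\zeta<-Cw$. On a reversed arc, $\zeta=-\theta\gamma l>-w$. For any other pair of distinct points, $\zeta=g\ge-\theta d>-w$. So only arcs can verify (S2), and (S1) forbids arcs inside $K$. The vertices of a $(1,C)$-stable set would thus form a kernel of $\Gamma$, contrary to Lemma 12.

(ii) Choose $\theta\in(0,1)$ with $\theta s\gamma>C$ and an odd integer $N\ge\gamma+2$. On the directed cycle $\mathbb Z/N\mathbb Z$ with arcs of length $1$, define $d$ and $w$ as above. Then $w(i,i+1)=1$ and $w(i+1,i)=\gamma$. Put $g=0$,
$$f(i,i+1)=[-\theta s\gamma,\ \theta\gamma],\qquad f(i+1,i)=-f(i,i+1),$$
and $f=\{0\}$ elsewhere. The hypotheses hold as in (i). As in step (c), a stable set would be a kernel, and an odd directed cycle has none.

For general $Y$, replace $f(x,y)$ by $f(x,y)e$. This leaves $\zeta$ unchanged. □

Since $\gamma$ is arbitrary, no factor depending on $s$ alone serves all $W$-distances.

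**Corollary 14.** *Let $w=d$ be a complete metric, and let $\varphi:X\to\mathbb R$ be continuous and bounded below.*

(i) *Consider $f(x,y)=\varphi(y)-\varphi(x)+[-r(x,y),r(x,y)]$, where $r\ge0$ is continuous, symmetric, and zero on the diagonal. The least factor valid for all such data is $3$. On compact spaces it is $1$.*

(ii) *Consider $f=\{f_1,\dots,f_k\}$, $k\ge2$, where the $f_i$ are continuous skew-symmetric real bifunctions with arithmetic mean $\varphi(y)-\varphi(x)$. The least factor valid for all such data is $2k-1$. On compact spaces it is $k-1$.*

*Proof.* With $g(x,y)=\varphi(y)-\varphi(x)$, inequality (2) holds for $s=1$ in (i) and for $s=k-1$ in (ii). Theorems 7 and 8 give the upper bounds.

The example in Theorem 13(i) with $s=\gamma=1$ has the form (i). For (ii), use both examples with $s=k-1$ and $\gamma=1$. On each arc, let $f_1$ be the left endpoint of the interval and $f_2,\dots,f_k$ the right endpoint. Extend to reversed arcs by skew symmetry, and put $f_i=g$ elsewhere. The mean is $g$, and $\zeta$ is unchanged. □

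## 5. Applications to Bifunctions Generated by Vector Functions

In this section $w=d$ is a metric. Let $m\ge2$ and $a\in\mathbb R^m$. Let $B$ be a compact convex set of dimension $m-1$ in the hyperplane $\{b:\langle b,a\rangle=1\}$. Call $\varphi:X\to\mathbb R^m$ *admissible* if $\langle b,\varphi\rangle$ is lower semicontinuous and bounded below for each $b\in B$. Put
$$f_\varphi(x,y)=\{\langle b,\varphi(y)-\varphi(x)\rangle:b\in B\}.$$
Every branch of $f_\varphi$ is regular, although (a2) generally fails.

Let $P=\{u:\langle b,u\rangle\ge0\ \forall b\in B\}$. For $f_\varphi$, condition (S1) is the strong vector inequality
$$\varphi(y)-\varphi(x)+C\varepsilon d(x,y)a\in P,\qquad\forall x,y\in K.$$

With $h(u)=\max_{b\in B}\langle b,u\rangle$, we have
$$H(x,y):=-\zeta(x,y)=h(\varphi(x)-\varphi(y)),\qquad h(u+\tau a)=h(u)+\tau.$$
The *Minkowski asymmetry* $s(B)$ is the least $\sigma$ such that $c-B\subset\sigma(B-c)$ for some $c\in B$. This inclusion is equivalent to
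$$(1+\sigma)\langle c,u\rangle\le\sigma h(u)-h(-u),\qquad\forall u\in\mathbb R^m.\tag{6}$$
It is classical [16] that $1\le s(B)\le m-1$. The lower bound is attained exactly by centrally symmetric sets, and the upper bound by simplices.

Let $C_{\rm cpl}(B)$ be the infimum of the factors valid for all complete metric spaces, all admissible $\varphi$, and all $\varepsilon>0$. Define $C_{\rm cpt}(B)$ in the same way for compact spaces and continuous $\varphi$.

**Theorem 15.** *The following assertions hold.*

(i) *$C_{\rm cpt}(B)=s(B)$.*

(ii) *If $m=2$, then $C_{\rm cpl}(B)=1$.*

(iii) *If $m\ge3$, then $\max\{2,s(B)\}\le C_{\rm cpl}(B)\le2s(B)+1$.*

(iv) *If $B$ is the standard simplex in $\mathbb R^3$, then $C_{\rm cpl}(B)\ge3$.*

*Each upper bound is itself a valid factor, and the lower bounds hold already for bounded Lipschitz $\varphi$.*

*Proof.* (a) *Upper bounds.* Take $c$ satisfying (6) with $\sigma=s(B)$. Then (2) holds with $s=s(B)$ and $g(x,y)=\langle c,\varphi(y)-\varphi(x)\rangle$. Also, $\zeta(\cdot,y)$ is an infimum of upper semicontinuous functions. So Theorems 7 and 8 apply with $\gamma=1$. If $m=2$, then $B$ is a segment, and Theorem 9 applies to the branches given by its endpoints.

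(b) *The lower bound $s(B)$.* Let $1\le C<\sigma<s(B)$ and $Q(u)=\sigma h(u)-h(-u)$. We claim that there are finitely many vectors $u_j$ with $\sum u_j=0$ and $\sum Q(u_j)<0$.

Otherwise $p(u)=\inf\{\sum Q(u_j):\sum u_j=u\}$ is sublinear, and it is finite because $p(u)\ge-Q(-u)$. By the Hahn–Banach theorem, $(1+\sigma)\langle c,\cdot\rangle\le p\le Q$ for some $c$. Since $Q\le(1+\sigma)h$, we have $c\in B$. Then (6) contradicts $\sigma<s(B)$.

As $Q(u+\tau a)=Q(u)+(1+\sigma)\tau$, we may add multiples of $a$ with sum zero to arrange that $Q(u_j)<0$ for every $j$. In particular, $u_j\neq0$.

Let $X$ be the set of partial sums of the $u_j$, let $\varphi$ be the inclusion map, and put
$$d(x,y)=\sigma^{-1}\max\{h(x-y),h(y-x)\}.$$
Any two distinct points violate (S1) in one order, so a $(1,C)$-stable set must be a singleton $\{x\}$. For some $j$, the point $y=x+u_j$ lies in $X$. But
$$H(y,x)=h(u_j)<\sigma^{-1}h(-u_j)\le d(y,x),$$
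so (S2) fails at $y$.

(c) *A reduction for the remaining bounds.* For $\kappa=2$ in (iii) and $\kappa=3$ in (iv), we construct $\varphi$ on the vertices of $X_M$ such that
$$H=(\kappa+o(1))\,d\ \text{ on arcs},\qquad H\le(1+o(1))\,d\ \text{ on all other pairs}.\tag{7}$$
Here $o(1)$ tends to $0$ as $M\to\infty$, uniformly over the pairs.

Such a $\varphi$ is Lipschitz and extends to $o$. By (4) and continuity, the second estimate also holds for pairs involving $o$. Given $1\le C<\kappa$, choose $\theta<1$ with $\theta\kappa>C$, and take $M$ large. For $\theta\varphi$, arcs violate (S1) and no other pair verifies (S2). Lemma 12 then excludes a $(1,C)$-stable set.

To prove the second estimate in (7), consider any walk from $x$ to $y$, with $j$ steps and length $L$, other than a single forward arc. It suffices to show that $H(x,y)\le(1+o(1))L$.

By (4), each of the first four steps has length $(1+o(1))\lambda(x)$, and each of the last four has length $(1+o(1))\lambda(y)$. Hence, for $r\le\min\{j,4\}$,
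$$\lambda(x)+\lambda(y)\le(2/r+o(1))L.\tag{8}$$

(d) *The lower bound $2$.* On $\mathbb R^m\setminus\mathbb Ra$, the map
$$u\mapsto\frac{2u-(h(u)-h(-u))a}{h(u)+h(-u)}$$
is continuous and odd, with values in $S=\{v:h(v)=h(-v)=1\}$. For $m\ge3$ its domain is path connected. So there is a continuous $v:[0,1]\to S$ with $v(1)=-v(0)$.

Number the vertices of each block from $0$. At vertex $i$, put $V=(-1)^iv(i/(M+3))$ in a first block, and $V=(-1)^iv(0)$ in any other block. Both ends of every block receive $v(0)$, so $V$ is well defined. For adjacent vertices, $V(y)=-V(x)+o(1)$. Put
$$\varphi(x)=\tfrac12t(x)a+\tfrac34\lambda(x)V(x).$$

On an arc of length $l$, we get $H=(\tfrac12+\tfrac32+o(1))l$. On its reverse, $H=(-\tfrac12+\tfrac32+o(1))l$. If $j=2$, then $V(y)=V(x)+o(1)$, so $H\le(\tfrac12+o(1))L$. If $j\ge3$, then (8) gives
$$H\le\tfrac12L+\tfrac34(\lambda(x)+\lambda(y))\le(1+o(1))L.$$
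This proves (7) with $\kappa=2$.

(e) *The lower bound $3$.* Now $a=(1,1,1)$, and $h$ is the largest coordinate. At vertex $i$ of any block, let $V$ be $(1,0,-1)$, $(-1,1,0)$, or $(0,-1,1)$ according as $i\equiv0,1,2\pmod3$. This is consistent because $3$ divides $M$. Put
$$\varphi(x)=\tfrac13t(x)a+\tfrac43\lambda(x)V(x).$$

If $j\le3$, let $n$ be the number of forward steps minus the number of backward steps. Then $H=(c_n+o(1))\lambda(x)$, where
$$(c_{-3},c_{-2},c_{-1},c_0,c_1,c_2,c_3)=(-1,2,1,0,3,2,1).$$
Since $|n|\le j$ and $n\equiv j\pmod2$, we have $c_n\le j$ unless $n=j=1$. If $j\ge4$, then (8) gives
$$H\le\tfrac13L+\tfrac43(\lambda(x)+\lambda(y))\le(1+o(1))L.$$
This proves (7) with $\kappa=3$. □

Thus the factor $1$ is valid on all compact spaces exactly when $B$ is centrally symmetric, and on all complete spaces exactly when $B$ is a segment. Taking $B$ to be the standard simplex gives a principle for finitely many functions.

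**Corollary 16.** *Let $\varphi_1,\dots,\varphi_k$, $k\ge2$, be real-valued, lower semicontinuous, and bounded below on a complete metric space $X$, and let $\varepsilon>0$. There is $K\subset X$ such that*

(i) *every $\varphi_i$ is $(2k-1)\varepsilon$-Lipschitz on $K$;*

(ii) *for each $x\in X$ there are $y\in K$ and $i$ with $\varphi_i(y)+\varepsilon d(x,y)\le\varphi_i(x)$.*

*The factor $2k-1$ can be replaced by $1$ if $k=2$, but by no number below $3$ if $k=3$. For continuous functions on compact spaces, the optimal factor is $k-1$.*

**Remark 17.** For $m\ge3$ we do not determine $C_{\rm cpl}(B)$ exactly. Theorem 13 does not settle this, because the branches of its examples are not differences of functions.
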